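\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Gap}{\mathrm{Gap}_{R}}
\newcommand{\lecx}{\le_{\mathrm{cx}}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\trho}{\tilde{\rho}}

\title[Ordering pseudo-marginal algorithms without couplings]
{Ordering pseudo-marginal algorithms without martingale couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
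Pseudo-marginal algorithms are Metropolis-Hastings algorithms driven by
unbiased estimates of the target density. Andrieu and Vihola showed that a
convex order between two such estimators leads to comparisons of acceptance
rates, Dirichlet forms, asymptotic variances and right spectral gaps. Their
proof lifts both chains to a common space by means of a measurable version of
Strassen's martingale coupling theorem. We give a short proof which uses
neither a coupling nor an auxiliary chain. The variance and gap comparisons
are two cases of one inequality, which follows from solving a linear equation
and from the fact that a minimum of concave functions is concave.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\pi$ be a probability distribution on a measurable space
$(\X,\mathcal{X})$ from which we wish to sample, and let $q$ be a proposal
kernel. The Metropolis-Hastings algorithm accepts a proposed move from $x$ to
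$y$ with probability $\min\{1,r(x,y)\}$. Here, as in
\cite[Proposition 1]{tierney}, $r$ vanishes outside a symmetric set
$\mathsf{R}\subset\X^2$, on which $0<r<\infty$ and
\begin{equation}
\label{eq:r}
\pi(\ud y)q(y,\ud x)=r(x,y)\,\pi(\ud x)q(x,\ud y),\qquad r(y,x)=1/r(x,y).
\end{equation}
Throughout, given functions and families of distributions are understood to be
measurable.

When the density of $\pi$ cannot be evaluated, the pseudo-marginal algorithm
\cite{beaumont,andrieu-roberts} uses a non-negative unbiased estimate in its
place. The ratio of the estimate to the true value at $x$ is called the
weight. We compare two implementations $i=1,2$ with the same $\pi$ and $q$,
whose weights have distributions $Q_x^{(i)}$ on $[0,\infty)$ with unit mean.
Write $z=(x,w)$ and $z'=(y,u)$ for points of $\sE:=\X\times(0,\infty)$. The
accepted moves of the $i$th algorithm are described by the sub-probability
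kernel
\[
K_i(z,\ud z'):=q(x,\ud y)Q_y^{(i)}(\ud u)\min\Big\{1,r(x,y)\frac{u}{w}\Big\},
\]
which puts no mass on $u=0$. Its acceptance and rejection probabilities are
$a_i(z):=K_i(z,\sE)$ and $\trho_i:=1-a_i$, and its transition kernel and
invariant distribution are
\[
\tP_i(z,\ud z'):=K_i(z,\ud z')+\trho_i(z)\delta_z(\ud z'),\qquad
\tpi_i(\ud z):=\pi(\ud x)Q_x^{(i)}(\ud w)\,w .
\]
Both $\tpi_1$ and $\tpi_2$ have the marginal $\pi$.

One expects the algorithm with the less dispersed weights to perform better.
The classical comparison theorem of Peskun \cite{peskun,tierney} does not
settle this, because it concerns kernels with a common invariant distribution.
Andrieu and Vihola \cite[Theorem 10]{av16} confirmed the expectation when
dispersion is measured by the convex order. Their result is
Theorem~\ref{thm:main} below, and our purpose is to give a simpler proof of it.

The proof in \cite{av16}, which is the only one we know of, starts from
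Strassen's theorem \cite{strassen} that convex ordered distributions admit a
martingale coupling. The coupling of $Q_x^{(1)}$ and $Q_x^{(2)}$ has to be
measurable in $x$, and this is supplied by a theorem of Leskel\"a and Vihola
\cite{leskela-vihola} based on measurable selection. Two new kernels are then
built on $\X\times(0,\infty)^2$, shown to be reversible with respect to a
common distribution, and compared there. A further argument relates their
spectral gaps to those of the original kernels. Explicit couplings on the line
offer an alternative to the selection step (see
\cite[Section 1.3]{leskela-vihola} and \cite{jourdain-margheriti}), but leave
the other steps in place. The complementary bounds of Sherlock, Thiery and Lee
\cite{sherlock-thiery-lee} for averaged estimators also rest on an embedding.

We leave the chains as they are and compare their variational problems. Given
a test function for $\tP_1$, we solve a linear equation to obtain one for
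$\tP_2$ which does at least as well. The convex order is used only through its
definition. The only other substantial tools are the Riesz representation
theorem in a Hilbert space and the spectral formula for the asymptotic
variance.

Section~\ref{sec:convex} recalls the convex order and records a symmetry
between the two algorithms. The theorem is stated in Section~\ref{sec:main},
and Section~\ref{sec:variational} recalls the variational form of the
asymptotic variance. The new argument is in Section~\ref{sec:proofs}, and we
comment on it in Section~\ref{sec:discussion}.

\section{Convex order and a simple symmetry}
\label{sec:convex}

\begin{defn}
Two probability distributions $Q$ and $Q'$ on $[0,\infty)$ with finite means
satisfy $Q\lecx Q'$ if
\begin{equation}
\label{eq:cx}
\int\psi(w)\,Q'(\ud w)\le\int\psi(w)\,Q(\ud w)
\end{equation}
for every concave $\psi:\R\to\R$.
\end{defn}

By monotone convergence, \eqref{eq:cx} extends to every continuous concave
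$\psi:[0,\infty)\to\R$, since such a function is a decreasing limit of minima
of finitely many affine functions.

For a probability distribution $\mu$ we write $\mu(g):=\int g\,\ud\mu$. The
inner product and norm of the real space $L^2(\mu)$ are
$\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$, and $L_0^2(\mu)$ is the
subspace of functions with mean zero. The usual verification of detailed
balance also works when the current and proposed weights come from different
algorithms.

\begin{lem}
\label{lem:balance}
For $i,j\in\{1,2\}$,
\begin{equation}
\label{eq:balance}
\tpi_i(\ud z)K_j(z,\ud z')=\tpi_j(\ud z')K_i(z',\ud z).
\end{equation}
In particular $\tP_i$ is $\tpi_i$-reversible, and for $g\in L^2(\tpi_j)$,
\begin{equation}
\label{eq:bounded}
\|K_jg\|_{\tpi_i}^2\le\tpi_i\big(K_j(g^2)\big)\le\|g\|_{\tpi_j}^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:r},
\[
\pi(\ud x)q(x,\ud y)\min\{w,r(x,y)u\}=\pi(\ud y)q(y,\ud x)\min\{u,r(y,x)w\}.
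\]
Multiplying by $Q_x^{(i)}(\ud w)Q_y^{(j)}(\ud u)$ gives \eqref{eq:balance}.
The first inequality in \eqref{eq:bounded} is Cauchy-Schwarz, and the middle
term equals $\tpi_j(a_ig^2)$ by \eqref{eq:balance}.
\end{proof}

\section{Main result: The ordering theorem of Andrieu and Vihola}
\label{sec:main}

Let $\Pi$ be a $\mu$-reversible Markov kernel, and let $(\Phi_k)$ be the
corresponding stationary chain. The Dirichlet form of a function $g$ is
\[
\cE_\Pi(g):=\frac12\int\mu(\ud z)\Pi(z,\ud z')\big(g(z)-g(z')\big)^2
\in[0,\infty],
\]
which equals $\langle g,(I-\Pi)g\rangle_\mu$ if $g\in L^2(\mu)$. The right
spectral gap, and the possibly infinite asymptotic variance of
$f\in L^2(\mu)$, are
\begin{align*}
\Gap(\Pi)&:=\inf\big\{\cE_\Pi(g):g\in L_0^2(\mu),\ \|g\|_\mu=1\big\},\\
\var(f,\Pi)&:=\lim_{n\to\infty}\frac1n\,
\var\Big(\sum_{k=1}^nf(\Phi_k)\Big).
\end{align*}
The conditional acceptance rate of $\tP_i$ is
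\[
\alpha_{xy}(\tP_i):=\int Q_x^{(i)}(\ud w)Q_y^{(i)}(\ud u)\min\{w,r(x,y)u\},
\]
and $\trho_2^*$ denotes the $\tpi_2$-essential supremum of $\trho_2$. A
function $f$ on $\X$ is regarded as a function on $\sE$ through $f(x,w):=f(x)$.

\begin{thm}[Andrieu and Vihola]
\label{thm:main}
Suppose that $Q_x^{(1)}\lecx Q_x^{(2)}$ for all $x\in\X$. Then
\begin{enumerate}[label=(\alph*)]
\item\label{item:acc} $\alpha_{xy}(\tP_1)\ge\alpha_{xy}(\tP_2)$ for all
$x,y\in\X$;
\item\label{item:dir} $\cE_{\tP_1}(f)\ge\cE_{\tP_2}(f)$ for all $f:\X\to\R$;
\item\label{item:var} $\var(f,\tP_1)\le\var(f,\tP_2)$ for all $f\in L^2(\pi)$;
\item\label{item:gap} $\Gap(\tP_1)\ge\min\{\Gap(\tP_2),1-\trho_2^*\}$;
\item\label{item:cont} $\Gap(\tP_1)\ge\Gap(\tP_2)$ if $\pi$ has no atoms.
\end{enumerate}
\end{thm}

No ergodicity is assumed, the weights may vanish or be unbounded, and the
asymptotic variances may be infinite.

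\begin{rem}
\label{rem:atoms}
Having no atoms is equivalent to the existence, for each $\delta>0$, of a
finite partition of $\X$ into sets of $\pi$-measure less than $\delta$. In
\cite{av16} the hypothesis of \ref{item:cont} is written as $\pi(\{x\})=0$ for
all $x$. This is the same condition whenever $\mathcal{X}$ is countably
generated and contains the singletons, for instance on any Borel subset of a
Polish space. On an arbitrary measurable space the hypothesis has to be read
as we state it, since otherwise the conclusion can fail; see
Appendix~\ref{sec:example}.
\end{rem}

\section{Variational form of the asymptotic variance}
\label{sec:variational}

The representation below is standard. It underlies the comparison arguments of
Caracciolo, Pelissetto and Sokal \cite{cps} and of \cite{av16}, where the
completion of the square is attributed to Bellman; see also \cite{sherlock}.

\begin{lem}
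\label{lem:variational}
If $\Pi$ is $\mu$-reversible and $f\in L_0^2(\mu)$, then
\[
\var(f,\Pi)=-\|f\|_\mu^2-2\lim_{\epsilon\downarrow0}\,\inf_{g\in L_0^2(\mu)}
\big[\cE_\Pi(g)+\epsilon\|g\|_\mu^2-2\langle f,g\rangle_\mu\big].
\]
\end{lem}

\begin{proof}
Let $e_f$ be the spectral measure of $f$ for $\Pi$, a measure on $[-1,1]$ of
total mass $\|f\|_\mu^2$. The operator $A:=(1+\epsilon)I-\Pi$ is positive and
invertible on $L_0^2(\mu)$, and the bracket equals
\[
\langle g-A^{-1}f,A(g-A^{-1}f)\rangle_\mu-\langle f,A^{-1}f\rangle_\mu .
\]
Its infimum is therefore $-\int(1+\epsilon-s)^{-1}e_f(\ud s)$. The claim
follows by monotone convergence from the classical formula
$\var(f,\Pi)=\int\frac{1+s}{1-s}\,e_f(\ud s)\in[0,\infty]$
\cite{kipnis-varadhan,tierney}.
\end{proof}

\section{Proofs by pointwise minimisation}
\label{sec:proofs}

Assume from now on that $Q_x^{(1)}\lecx Q_x^{(2)}$ for all $x\in\X$. The next
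inequality compares the variances when $\gamma<0$ and the gaps when $f=0$.

\begin{prop}
\label{prop:key}
Let $f\in L^2(\pi)$, let $\gamma<\min\{\Gap(\tP_2),1-\trho_2^*\}$, and set
\[
J_i(g):=\cE_{\tP_i}(g)-\gamma\|g\|_{\tpi_i}^2-2\langle f,g\rangle_{\tpi_i}.
\]
For every $g_1\in L_0^2(\tpi_1)$ there is $g_2\in L_0^2(\tpi_2)$ with
$J_2(g_2)\le J_1(g_1)$.
\end{prop}

\begin{proof}
Let $g_2\in L_0^2(\tpi_2)$ and $c\in\R$ be arbitrary for the moment, and take
real-valued versions of $g_1$ and $g_2$. For $z=(x,w)\in\sE$ and $t\in\R$,
define
\[
F(z,t):=\frac12\sum_{j=1}^2\int K_j(z,\ud z')\big(t-g_j(z')\big)^2
-\gamma t^2-\big(2f(x)+c\big)t ,
\]
and let $\phi(z):=\inf_{t\in\mathbb{Q}}F(z,t)$. By \eqref{eq:bounded}, under
either $\tpi_i$ the function $F(z,\cdot)$ is almost surely a polynomial of
degree at most two, with integrable coefficients. In particular $\phi(z)$ is
almost surely the infimum over all real $t$.

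\emph{Step 1: Both functionals are integrals of $F$.} Since $\tpi_i(g_i)=0$,
\begin{equation}
\label{eq:integral}
\int\tpi_i(\ud z)F\big(z,g_i(z)\big)=J_i(g_i)+D,\qquad i=1,2.
\end{equation}
Indeed, the term $j=i$ of the sum gives $\cE_{\tP_i}(g_i)$. By
\eqref{eq:balance}, the term $j\ne i$ gives for both values of $i$ the same
number
\[
D:=\frac12\int\tpi_1(\ud z)K_2(z,\ud z')\big(g_1(z)-g_2(z')\big)^2,
\]
which is finite by \eqref{eq:bounded}.

\emph{Step 2: The convex order applies to $\phi$.} For fixed $t$,
\begin{align*}
wF(x,w,t)={}&\frac12\sum_{j=1}^2\int q(x,\ud y)Q_y^{(j)}(\ud u)
\min\{w,r(x,y)u\}\big(t-g_j(y,u)\big)^2\\
&-w\big[\gamma t^2+\big(2f(x)+c\big)t\big].
\end{align*}
For $\pi$-almost every $x$ the integrals are finite for some $w_0>0$, hence
for all $w$, because $\min\{w,s\}\le(1+w/w_0)\min\{w_0,s\}$ for $s\ge0$. The
right hand side is then a continuous concave function of $w\in[0,\infty)$
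which vanishes at $0$. These properties pass to $w\phi_n(x,w)$, where
$\phi_n:=\min_{k\le n}F(\cdot,t_k)$ and $t_1,t_2,\ldots$ enumerate
$\mathbb{Q}$. Applying \eqref{eq:cx} and integrating over $x$ gives
$\tpi_2(\phi_n)\le\tpi_1(\phi_n)$. By monotone convergence,
\begin{equation}
\label{eq:order}
\tpi_2(\phi)\le\tpi_1(\phi).
\end{equation}

\emph{Step 3: We choose $g_2$ and $c$ so that $g_2(z)$ minimises
$F(z,\cdot)$.} The concavity of $u\mapsto\min\{1,r(x,y)u/w\}$ gives
$a_1\ge a_2$, and $a_2\ge1-\trho_2^*>\gamma$ holds $\tpi_2$-almost surely. So
the leading coefficient $(a_1+a_2-2\gamma)/2$ of $F(z,\cdot)$ is
$\tpi_2$-almost surely positive. It is therefore enough that the derivative
vanish at $t=g_2(z)$, that is, $\tpi_2$-almost surely,
\begin{equation}
\label{eq:linear}
Bg_2=K_1g_1+2f+c,\qquad\text{where}\quad Bh:=(a_1+a_2-2\gamma)h-K_2h.
\end{equation}
As $Bh=(I-\tP_2)h+(a_1-2\gamma)h$, the operator $B$ is bounded and
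self-adjoint on $L^2(\tpi_2)$. For $h\in L_0^2(\tpi_2)$, since
$\gamma<\Gap(\tP_2)$,
\[
\langle h,Bh\rangle_{\tpi_2}
=\big[\cE_{\tP_2}(h)-\gamma\|h\|_{\tpi_2}^2\big]
+\tpi_2\big((a_1-\gamma)h^2\big)
\ge(1-\trho_2^*-\gamma)\|h\|_{\tpi_2}^2 .
\]
Thus $\langle\cdot,B\,\cdot\rangle_{\tpi_2}$ is an equivalent inner product on
$L_0^2(\tpi_2)$. We have $K_1g_1+2f\in L^2(\tpi_2)$ by \eqref{eq:bounded}, so
the Riesz representation theorem provides $g_2\in L_0^2(\tpi_2)$ for which
$Bg_2-K_1g_1-2f$ is orthogonal to $L_0^2(\tpi_2)$ in $L^2(\tpi_2)$. This
function is then a constant $c$, and \eqref{eq:linear} holds.

With this choice, $F(z,g_2(z))=\phi(z)$ for $\tpi_2$-almost every $z$, while
$\phi(z)\le F(z,g_1(z))$ for $\tpi_1$-almost every $z$. By \eqref{eq:integral}
and \eqref{eq:order},
\[
J_2(g_2)+D=\tpi_2(\phi)\le\tpi_1(\phi)\le J_1(g_1)+D. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
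The function $\min\{w,r(x,y)u\}$ is concave in each of $w$ and $u$, so two
applications of \eqref{eq:cx} give \ref{item:acc}. Then \ref{item:dir} follows
from
\[
\cE_{\tP_i}(f)=\frac12\int\pi(\ud x)q(x,\ud y)\,\alpha_{xy}(\tP_i)
\big(f(x)-f(y)\big)^2 .
\]

For \ref{item:var} we may assume that $\pi(f)=0$. Proposition~\ref{prop:key}
applies with $\gamma=-\epsilon$ for every $\epsilon>0$, and gives
$\inf_{L_0^2(\tpi_2)}J_2\le\inf_{L_0^2(\tpi_1)}J_1$. Since
$\|f\|_{\tpi_1}=\|f\|_{\tpi_2}$, Lemma~\ref{lem:variational} yields the claim.

For \ref{item:gap}, take $f=0$ and any
$\gamma<\min\{\Gap(\tP_2),1-\trho_2^*\}$. Then $J_2\ge0$ on $L_0^2(\tpi_2)$,
so $J_1\ge0$ on $L_0^2(\tpi_1)$ by Proposition~\ref{prop:key}. This says that
$\Gap(\tP_1)\ge\gamma$.

For \ref{item:cont} we use the familiar test with an indicator function
\cite{lawler-sokal}, as in \cite[Lemma 54]{av15}. If $0<\tpi_i(A)<1$, the
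indicator of $A$ has variance $\tpi_i(A)(1-\tpi_i(A))$ and Dirichlet form
$\int_A\tpi_i(\ud z)K_i(z,A^c)$, whence
\begin{equation}
\label{eq:indicator}
\Gap(\tP_i)\le\frac{\sup_{z\in A}a_i(z)}{1-\tpi_i(A)}.
\end{equation}
Let $\delta\in(0,1)$. The set $S:=\{a_2<1-\trho_2^*+\delta\}$ has positive
$\tpi_2$-measure. Partition $\X$ into finitely many sets of $\pi$-measure less
than $\delta$. For one of them, say $C$, the set
$A:=S\cap(C\times(0,\infty))$ satisfies $0<\tpi_2(A)<\delta$. Applying
\eqref{eq:indicator} and letting $\delta\downarrow0$ gives
$\Gap(\tP_2)\le1-\trho_2^*$, so \ref{item:cont} follows from \ref{item:gap}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The concavity of $\min\{w,r(x,y)u\}$ is also the source of the inequalities in
\cite{av16}, where it is already remarked that \ref{item:acc} can be checked
directly. The new ingredient here is Proposition~\ref{prop:key}, which
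replaces the martingale coupling, the enlarged kernels and the analysis of
their spectra. Its Step~2 uses a principle familiar from Blackwell's
comparison of experiments \cite{blackwell}: an optimised loss is concave, so
its expectation is monotone in the convex order. That principle does not apply
directly to a Dirichlet form, in which the weight distribution appears twice,
once for the current state and once for the proposal. Including both $K_1$ and
$K_2$ in $F$ removes this obstacle, because the extra term $D$ is the same for
the two algorithms.

The proof also accounts for the two terms in Theorem~\ref{thm:main}
\ref{item:gap}. The condition $\gamma<1-\trho_2^*$ makes each one-dimensional
minimisation strictly convex, and $\gamma<\Gap(\tP_2)$ then allows all of them
to be solved consistently through \eqref{eq:linear}.

\appendix

\section{Spectral gaps in the presence of atoms}
\label{sec:example}

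The following example justifies Remark~\ref{rem:atoms} and is not used in the
proof. Let $\pi$ be uniform on $\X=\{0,1\}$, and let $q$ always propose the
other point, so that $r(0,1)=r(1,0)=1$. Take $Q_1^{(1)}=Q_1^{(2)}=\delta_1$,
let $Q_0^{(1)}$ be uniform on $[0,2]$, and let
$Q_0^{(2)}=(\delta_0+\delta_2)/2$. The convex order holds because a concave
function lies above its chords. The chain $\tP_2$ lives on the states $(0,2)$
and $(1,1)$ and switches between them with probability $1/2$, so
$\Gap(\tP_2)=1$ and $\trho_2^*=1/2$. On the other hand
$a_1(0,w)=\min\{1,1/w\}$, and \eqref{eq:indicator} with
$A=\{0\}\times(2-\delta,2)$ and $\delta\downarrow0$ gives
$\Gap(\tP_1)\le1/2$. Thus \ref{item:gap} holds with equality, and
$\Gap(\tP_1)<\Gap(\tP_2)$.

Now equip $[0,1]$ with the $\sigma$-algebra of countable and co-countable
sets, and with the probability $\nu$ which vanishes on countable sets. Replace
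$\X$ by $\{0,1\}\times[0,1]$ and $\pi$ by $\pi\otimes\nu$. Let each proposal
draw the new coordinate independently from $\nu$, and let the weights ignore
it. Every measurable function on the resulting space $\sE$ is constant in the
new coordinate outside a countable set of its values, so both gaps are
unchanged. Yet every singleton is now measurable and has probability zero.

\end{document}
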